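# Sharp bounds for stepwise and unimodal quarantines in a SIR model with limited hospital capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balderrama, Prieto, Sánchez de la Vega and Vazquez minimised the final size of a SIR epidemic under a hospital capacity $K$, a budget and a deadline. Their four-phase strategy adjusts the restrictions continuously and tightens them a second time at the end. We determine how far either feature can be removed, assuming that a reproduction number below one is available and that the capacity must be respected at all times. With budget and deadline unrestricted, we find the least number of policy changes of a piecewise constant control to within one. For small $K$ and an almost fully susceptible population this number is asymptotic to $(1-R_0^{-1/2})/\sqrt{2K}$. In the same limit, without a deadline, we compute the cost of using only $N$ changes. Keeping the extra cost bounded takes of order $1/K$ changes. Finally, without a deadline and for small initial prevalence, forbidding the second tightening multiplies the overshoot beyond herd immunity by at most $2/\sqrt e$. This constant is best possible, and under a deadline the factor is unbounded.

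## I. Introduction

In the absence of a vaccine, an epidemic is managed through restrictions on contacts, and these are set in a limited number of public decisions. Every change has to be explained and enforced, and a new lockdown after months of reopening is especially hard to impose. Optimal control theory for the Susceptible-Infectious-Recovered (SIR) model [11] usually leaves both difficulties aside.

Without a limit on hospital capacity they do not arise. The final size is then minimised by a single lockdown of constant strength, whether the planner faces a deadline [4, 12], a budget [5] or both [2]. A capacity constraint changes the picture, because the cheapest way to respect it holds the infected fraction at its maximum by a continuous relaxation [1, 14, 15].

Balderrama, Prieto, Sánchez de la Vega and Vazquez [3] treated the deadline, the budget and the capacity together. Under a hypothesis on the contact and exit points, they showed that the optimal control waits, maintains the infected at capacity, imposes a strict quarantine and releases. It has only four phases, but the second uses a continuum of levels and the third reverses the reopening.

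Limits on the number of policy changes have been explored numerically by Kasis et al. [10] and Navascués et al. [16]. Sontag [18] found the lowest peak attainable with a fixed number of complete lockdowns. Britton and Leskelä [5] list the cost of changing the intervention level as an open problem. We know of no earlier lower bound on the number of changes when the levels can be chosen freely.

In this article we ask how much the strategy of [3] can be simplified if the capacity is to be respected at all times. There are three answers.

1. **A bounded number of constant phases is not enough.** Whatever the budget, a piecewise constant control needs more than an explicit number $\mathcal N$ of changes, of order $K^{-1/2}$. With unrestricted budget and deadline, $\lfloor\mathcal N\rfloor+2$ changes suffice (Theorem III.1). For a small initial outbreak, the same asymptotic law governs the way to herd immunity for any bounded generation-time density of finite mean and any hospital occupancy profile (Theorem III.2).
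2. **Near-optimality takes many more changes than feasibility.** For small $K$ and no deadline, we find the asymptotic cost of $N$ changes. The extra cost stays bounded only when $N$ is at least of order $K^{-1}$ (Theorem IV.1).
3. **The last lockdown mainly saves time.** Without a deadline and for small initial prevalence, giving it up increases the overshoot by at most a factor $2/\sqrt e\approx1.21$. Under a deadline there is no such bound (Theorem V.1).

The function $W$ used below and its rate of decrease are standard (see for instance Evain and Loeb [8]), and the minimal budget $b_K$ is computed in [15]. The plateau followed by a constant level in Section V is a variant of a strategy of Sereno et al. [17]. The $N^{-2}$ law of Section IV parallels the theory of polygonal approximation of convex curves [13]. Our proofs do not use the maximum principle or the main theorem of [3].

Section II sets up the problem. Section III counts the changes that are needed, Section IV computes their cost, and Section V treats the second tightening. Section VI summarises the results. The proof for general generation times is in the Supplement.

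## II. Problem statement and preliminaries

The susceptible and infected fractions satisfy

$$
x'=-\gamma\sigma xy,\qquad y'=\gamma\sigma xy-\gamma y,\tag{1}
$$

with $x_0,y_0>0$ and $x_0+y_0\le1$. Let $0\le\sigma_s<1<\sigma_f$. A **control** is a piecewise continuous function $\sigma:[0,\infty)\to[\sigma_s,\sigma_f]$ that equals $\sigma_f=R_0$ after some finite time. It meets the **deadline** $T$ if $\sigma=\sigma_f$ after $T$. It is **safe** if $y(t)\le K$ for all $t\ge0$.

Write $\rho=1/\sigma_f$ for the herd immunity threshold. The **cost** of a control is

$$
C(\sigma)=\gamma\int_0^\infty(1-\rho\sigma)\,dt .
$$

One unit is a complete lockdown lasting one mean infectious period. The integral restriction of [3] is $C\le b$, with **budget** $b=\gamma\tau(1-\rho\sigma_s)$.

For every control, $y$ stays positive and tends to $0$, and $x$ decreases to a limit $x_\infty\in(0,\rho)$ [9]. Minimising the final size is therefore the same as minimising the **overshoot** $\Omega=\rho-x_\infty$. We write $\Omega^*$ for its infimum over safe controls that respect the budget and the deadline, if there is one.

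For $a>0$ let

$$
D_a(x)=x-a-a\ln(x/a)\ge0,\qquad D=D_\rho .
$$

The quantity $y+D_a(x)$ is constant while $\sigma=1/a$. The variables $s=x+y$, $\xi=\ln(x/\rho)$ and $W=y+D(x)$ satisfy

$$
s'=-\gamma y,\qquad \xi'=\sigma s',\qquad W'=-\gamma(1-\rho\sigma)y.\tag{2}
$$

Thus $W$ is nonincreasing, and its final value is

$$
W_\infty=D(\rho-\Omega)=\frac{\Omega^2}{2\rho}+\frac{\Omega^3}{3\rho^2}+\cdots.\tag{3}
$$

Both $W_\infty$ and $W_\infty/\Omega^2$ increase with $\Omega$.

We assume throughout that the free epidemic starts below the capacity and exceeds it:

$$
x_0>\rho,\qquad y_0<K<W_0:=y_0+D(x_0).
$$

It first reaches $y=K$ at a time $t_b$, when $x=x_b>\rho$ and $D(x_b)=W_0-K$. The boundary control $\sigma=1/x$ then leads to the state $(\rho,K)$. The arrival time and the cost are

$$
t_m=t_b+\frac{x_b-\rho}{\gamma K},\qquad b_K=\frac{W_0-K}{K}.
$$

By the **small-capacity limit** we mean $K\to0$ and $x_0\to1$, with $\gamma,\sigma_s,\sigma_f$ fixed and $y_0\in(0,K)$ arbitrary. In this limit $x_b\to1$.

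Since $y\le\min\{K,W\}$, a safe control has nonnegative **excess**

$$
E(\sigma)=\int_0^\infty\Big(\frac1y-\frac1{\min\{K,W\}}\Big)(-W')\,dt .
$$

**Lemma II.1.** *Every safe control satisfies*

$$
W_\infty=K\exp(b_K-C+E)\le K.\tag{4}
$$

*In particular $C\ge b_K+E$.*

*Proof.* When $x=\rho$ we have $W=y\le K$, so $W_\infty\le K$. By (2), $C=\int(-W')/y\,dt$. Hence
$$C-E=\int_{W_\infty}^{W_0}\frac{dW}{\min\{K,W\}}=b_K+\ln\frac K{W_\infty}.\qquad\square$$

**Lemma II.2.** *A strict quarantine of cost $\beta$ started at $(\rho,K)$ gives $W_\infty\le Ke^{-\beta}+cK^2$, where $c=\rho\sigma_s^2/(2(1-\rho\sigma_s)^2)$.*

*Proof.* During the quarantine $\xi'=\sigma_sW'/(1-\rho\sigma_s)$, so $-\sigma_sK/(1-\rho\sigma_s)\le\xi\le0$. Therefore $D(x)=\rho(e^\xi-1-\xi)\le\rho\xi^2/2\le cK^2$. It follows that $W'\le-\gamma(1-\rho\sigma_s)(W-cK^2)$, and we integrate. $\square$

Let $b=b_K+\beta$ with $\beta\ge0$. Suppose that there is no deadline, or that $T\ge t_m+\beta/(\gamma(1-\rho\sigma_s))$. In the small-capacity limit, the two lemmas and (3) give

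$$
\Omega^*\sim\sqrt{2\rho K}\,e^{-\beta/2}\qquad\text{provided that }Ke^\beta\to0.\tag{5}
$$

**Remark II.1.** In [3] the bound $y\le K$ is imposed only on $[0,T]$. A control that breaks it after $T$ has $W_\infty>K$, so it is worse than every safe control. The two problems thus have the same optimal value whenever a safe control meets the budget and the deadline.

Moreover, if $T\ge e^b/(\gamma y_0)$, every control admissible in [3] is safe. Indeed $y\ge y_0e^{-b}$ while $x\ge\rho$, as observed in [5], and $\gamma\int_0^\infty y\,dt<1$, so $x(T)<\rho$.

## III. Necessary conditions for a stepwise control

A control is **stepwise** if it is piecewise constant. Its **switches** are its jumps, with the convention that $\sigma=\sigma_f$ for $t<0$. The following lemma limits the progress towards herd immunity that can be made without a relaxation.

**Lemma III.1.** *If $\sigma$ is nonincreasing and $y\le K$ on $(t_1,t_2)$, then*
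$$\sqrt{x(t_1)}-\sqrt{x(t_2)}<\sqrt{2K}.$$

*Proof.* By (2), $s$ is strictly decreasing and $d\xi/ds=\sigma$. Hence $\xi$ is a convex function of $s$ on this interval. At the time when $s$ equals the mean of its two end values, convexity gives $x\le\sqrt{x(t_1)x(t_2)}$. At that time

$$
K\ge s-x>\frac{x(t_1)+x(t_2)}2-\sqrt{x(t_1)x(t_2)}=\frac12\Big(\sqrt{x(t_1)}-\sqrt{x(t_2)}\Big)^2.\qquad\square
$$

For the opposite bound we use orbits that touch the line $y=K$ from below. Given nodes $x_b=a_0>a_1>\dots>a_n=\rho$, consider the curve

$$
y=K-\min\{D_{a_{j-1}}(x),D_{a_j}(x)\},\qquad a_j\le x\le a_{j-1},\quad 1\le j\le n.\tag{6}
$$

On each of these intervals the two functions in the minimum cross exactly once.

If (6) is positive, it is traced in finite time by a safe control. This control switches to $1/a_0$ at $t_b$, and from $1/a_{j-1}$ to $1/a_j$ at the $j$th crossing. All its levels lie in $[1,\sigma_f]$, and the last is $\sigma_f$. We call it a **staircase**. It has $n+1$ switches, passes through $(\rho,K)$, and has $W_\infty=K$.

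**Lemma III.2.** *If $0<a'\le x\le a$, then $\min\{D_a(x),D_{a'}(x)\}\le\frac12(\sqrt a-\sqrt{a'})^2$.*

*Proof.* We may assume that $x=\theta a+(1-\theta)a'$ with $0<\theta<1$. Then

$$
\theta D_a(x)+(1-\theta)D_{a'}(x)=\theta a\ln a+(1-\theta)a'\ln a'-x\ln x .
$$

The two-point logarithmic Sobolev inequality [7, Appendix] bounds the right-hand side by $c_\theta(\sqrt a-\sqrt{a'})^2$, where

$$
c_\theta=\theta(1-\theta)\,\frac{\ln\theta-\ln(1-\theta)}{2\theta-1},\qquad c_{1/2}=\tfrac12 .
$$

The logarithmic mean is at least the geometric mean, so $c_\theta\le\sqrt{\theta(1-\theta)}\le\frac12$. $\square$

**Theorem III.1.** *Let*

$$
\mathcal N=\frac{\sqrt{x_b}-\sqrt\rho}{\sqrt{2K}} .
$$

*Every safe stepwise control has at least $\lfloor\mathcal N\rfloor+1$ switches, whatever its cost and duration. There is a safe stepwise control with $\lfloor\mathcal N\rfloor+2$ switches.*

*Proof.* Let a safe control have $N$ switches. The first occurs no later than $t_b$, when $x\ge x_b$. It is followed by $N$ intervals of constant control, the last one unbounded. Lemma III.1 gives
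$$N\sqrt{2K}\ge\sqrt{x_b}-\sqrt{x_\infty}>\sqrt{x_b}-\sqrt\rho,$$
that is, $N>\mathcal N$.

Conversely, take $n=\lfloor\mathcal N\rfloor+1$ and choose the numbers $\sqrt{a_j}$ equally spaced. The spacing is less than $\sqrt{2K}$, so (6) is positive by Lemma III.2. $\square$

**Remark III.1.** Take $x_0=1-10^{-6}$ and $y_0=10^{-6}$. The values $\sigma_f=1.5$ and $K=0.03$ simulated in [3] give $\mathcal N\approx0.5$, so two switches suffice. For $\sigma_f=3$ and $K=10^{-3}$ we get $\mathcal N\approx9.4$, so ten switches are necessary and eleven suffice.

The law does not depend on exponential infectious periods, or on the hospitalised being a fixed fraction of the infected. Let $g$ and $k$ be probability densities on $[0,\infty)$, with $g$ bounded and of finite mean $1/\gamma$. Here $g$ is the generation-time density, and $k$ is proportional to the probability of being in hospital at a given time after infection. The incidence $\iota=-x'\ge0$ is prescribed for $t<0$, with $x\le1$. The incidence for $t\ge0$ and the hospital load $H$ are given by

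$$
\iota=\sigma x\,(g*\iota),\qquad H=\gamma^{-1}\,k*\iota,\tag{7}
$$

where $(g*\iota)(t)=\int_0^\infty g(r)\iota(t-r)\,dr$. The choice $g(r)=k(r)=\gamma e^{-\gamma r}$ gives (1) with $H=y$.

**Theorem III.2.** *Fix $g$ and $k$ as above and let $K\to0$. Assume that $x(0)\to1$, $\sup_{t<0}\iota(t)=o(K)$ and $(g*x)(0)>x(0)$. Consider the stepwise controls that bring $x$ down to $\rho$ in (7) with $H\le K$ at all times. Their least number of switches is*

$$
(1+o(1))\,\frac{1-\sqrt\rho}{\sqrt{2K}} .
$$

The third assumption says that some transmission is still pending at $t=0$. The proof is in the Supplement.

## IV. Characterisation of the cost of $N$ switches

We return to (1) and work in the small-capacity limit, without a deadline. A stepwise control will be described by a profile $q(x)\in(0,1)$. To leading order, $q$ is the local step length as a fraction of the maximum allowed by Lemma III.1. Put

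$$
m(q)=\frac{\operatorname{artanh}q}{q}-1=\frac{q^2}3+\frac{q^4}5+\cdots,
$$

and, for an interval $I\subset(\rho,1)$,

$$
P_I(q)=\int_I\Big(1-\frac\rho x\Big)m(q(x))\,dx,\qquad Q_I(q)=\int_I\frac{dx}{2\sqrt x\,q(x)} .
$$

We omit the subscript when $I=(\rho,1)$. The functional $P$ will measure the excess, and $Q$ the number of switches.

For $\lambda>0$ let $q_\lambda=\tanh\ell_\lambda$, where $\ell_\lambda(x)>0$ solves

$$
\sinh2\ell-2\ell=\frac{\lambda\sqrt x}{x-\rho}.\tag{8}
$$

**Lemma IV.1.** *The profile $q_\lambda$ minimises $P_I+\lambda Q_I$ for every $I$. For each $\nu>1-\sqrt\rho$ there is a unique $\lambda$ with $Q(q_\lambda)=\nu$. The value $\Psi(\nu):=P(q_\lambda)$ is positive, finite and continuous in $\nu$.*

*Proof.* With $q=\tanh\ell$, the integrand of $P_I+\lambda Q_I$ is
$$\Big(1-\frac\rho x\Big)(\ell\coth\ell-1)+\frac{\lambda\coth\ell}{2\sqrt x}.$$
Its derivative in $\ell$ has the sign of $\sinh2\ell-2\ell-\lambda\sqrt x/(x-\rho)$. This proves the first claim.

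The function $\ell_\lambda(x)$ increases from $0$ to $\infty$ with $\lambda$. For fixed $\lambda$ it is bounded away from zero, and it grows only logarithmically as $x\downarrow\rho$. The other claims follow by monotone and dominated convergence. $\square$

We shall use the function $G(y)=y/K-1-\ln(y/K)$. It satisfies $0\le G(y)\le K/y-1$ for $y\le K$, and

$$
\Big(\frac1y-\frac1K\Big)(-W')=\Big(\frac1y-\frac1K\Big)\Big(1-\frac\rho x\Big)(-x')+\frac{d}{dt}G(y).\tag{9}
$$

**Lemma IV.2.** *Fix a small $\delta>0$ and let $I=[\rho+\delta,1-\delta]$. For every safe stepwise control with at most $N$ switches there is a profile $q:I\to(0,1)$ such that*

$$
P_I(q)\le(1+o(1))KE,\qquad Q_I(q)\le(1+o(1))N\sqrt{2K}.
$$

*The error terms are uniform in the control.*

*Proof.* For small $K$ we have $W>K$ while $x\ge\rho+\delta$. While $x$ falls from $x_0$ to $1-\delta$, the function $W$ drops by at least $D(x_0)-D(1-\delta)-K\ge\kappa$, where $\kappa>0$ does not depend on $K$. By the definition of $E$, at some time in that period $1/y-1/K\le E/\kappa$, and then $G(y)\le KE/\kappa$. Integrating (9) from that time until $x=\rho+\delta$ gives

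$$
\Big(1+\frac K\kappa\Big)E\ge\int_I\Big(\frac1y-\frac1K\Big)\Big(1-\frac\rho x\Big)dx.\tag{10}
$$

The switches cut $I$ into at most $N+1$ intervals, each crossed with a constant $\sigma>0$. Write one of them as $[\bar xe^{-h},\bar xe^h]$, and define $q=h\sqrt{\bar x/(2K)}$ on it. By (2), $x+y$ is affine in $\ln x$ there. Hence, for $|v|\le h$,

$$
\frac{y(\bar xe^v)+y(\bar xe^{-v})}2=y(\bar x)-\bar x(\cosh v-1)\le K\Big(1-\frac{q^2v^2}{h^2}\Big).
$$

The left-hand side is positive, so $q<1$ and $h=O(\sqrt K)$. The convexity of $1/y$ now yields

$$
\frac1{2h}\int_{-h}^h\Big(\frac K{y(\bar xe^v)}-1\Big)dv\ge\int_0^1\frac{du}{1-q^2u^2}-1=m(q).
$$

We have $(1-\rho/x)\,dx=(x-\rho)\,dv$, and $x-\rho$ varies by a factor $1+O(\sqrt K)$ on the interval. Summing over the intervals and using (10) proves the bound on $P_I$.

The same interval contributes

$$
\frac{2\sqrt{\bar x}\sinh(h/2)}q=\sqrt{2K}\,\frac{\sinh(h/2)}{h/2}=(1+O(K))\sqrt{2K}
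$$

to $Q_I$. Since $N\to\infty$ by Theorem III.1, the bound on $Q_I$ follows. $\square$

**Lemma IV.3.** *Fix a continuous positive function $\phi$ on $[\rho,1]$, and set $q=\phi\,Q(\phi)/(N\sqrt{2K})$. If $\limsup\max q<1$, then for small $K$ there is a staircase with $N$ switches and*
$$K(C-b_K)\le(1+o(1))P(q).$$

*Proof.* The hypothesis forces $N\to\infty$. Choose nodes that divide $[\rho,x_b]$ into $N-1$ cells with equal contributions to $Q(\phi)$. Uniformly over the cells, the one containing $x$ has length $\Delta=(1+o(1))\,q(x)\sqrt{8Kx}$, and $\Delta\to0$.

Let $x$ be at distance $u\Delta/2$ from the nearer node $a$, where $0\le u\le1$. On the curve (6),

$$
K-y\le D_a(x)=(1+o(1))\frac{(x-a)^2}{2x}=(1+o(1))Kq^2u^2 .
$$

Since $q$ is bounded away from $1$, the curve is positive, and the mean of $K/y-1$ over a cell is at most $(1+o(1))m(q)$.

A staircase has $W\ge W_\infty=K$, and $y=K$ both at $x_b$ and at $\rho$. So (4) and (9) give

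$$
K(C-b_K)=KE=\int_\rho^{x_b}\Big(\frac Ky-1\Big)\Big(1-\frac\rho x\Big)dx .
$$

The weight $1-\rho/x$ varies by $o(1)$ on each cell. The integral is therefore at most $(1+o(1))P(q)+o(\max m(q))$. The ratio $\max m(q)/\min m(q)$ is bounded, so the last term is $o(P(q))$. $\square$

Let $C_N$ be the infimum of the cost of safe stepwise controls with at most $N$ switches. Let $\Omega_N$ be the infimum of their overshoot under the budget $b$. Define

$$
Z=\int_\rho^1\Big(\frac{x-\rho}{x^2}\Big)^{1/3}dx,\qquad A=\frac{Z^3}{24}.
$$

**Theorem IV.1.** *In the small-capacity limit, without a deadline, the following hold.*

1. *If $N\sqrt{2K}\to\nu\in(1-\sqrt\rho,\infty)$, then $C_N-b_K\sim\Psi(\nu)/K$.*
2. *If $N\sqrt K\to\infty$, then $C_N-b_K\sim A/(KN)^2$.*
3. *Let $KN\to\mu\in(0,\infty)$ and $b=b_K+\beta$ with $\beta$ fixed. If $\beta<A/\mu^2$, then for small $K$ no safe stepwise control with at most $N$ switches respects the budget. If $\beta>A/\mu^2$, then*
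$$\frac{\Omega_N}{\Omega^*}\to\exp\Big(\frac A{2\mu^2}\Big).$$

*Proof.* We prove the lower bounds in 1 and 2 for the excess $E$, which is at most $C-b_K$.

*1.* Let $Q(q_\lambda)=\nu$. Lemmas IV.1 and IV.2 give
$$P_I(q_\lambda)+\lambda Q_I(q_\lambda)\le(1+o(1))(KE+\lambda\nu).$$
Letting $K\to0$ and then $\delta\to0$, we obtain $\liminf KE\ge\Psi(\nu)$.

For the upper bound take $\lambda'>\lambda$ and $\phi=\min\{q_{\lambda'},1-\eta\}$, with $\eta>0$ so small that $Q(\phi)<\nu$. For small $K$ the profile of Lemma IV.3 satisfies $q\le\phi$. Hence $\limsup K(C_N-b_K)\le P(q_{\lambda'})$, and we let $\lambda'\downarrow\lambda$.

*2.* Hölder's inequality and $m(q)\ge q^2/3$ give

$$
\Big(\int_I\Big(\frac{x-\rho}{4x^2}\Big)^{1/3}dx\Big)^3\le3P_I(q)\,Q_I(q)^2 .
$$

Using Lemma IV.2 and letting $\delta\to0$, we obtain $\liminf(KN)^2E\ge A$.

For the upper bound take $\phi=(\sqrt x/(x-\rho+\eta))^{1/3}$. Now $q\to0$ uniformly, so Lemma IV.3 gives

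$$
\limsup(KN)^2(C_N-b_K)\le\frac{Q(\phi)^2}6\int_\rho^1\Big(1-\frac\rho x\Big)\phi^2\,dx .
$$

As $\eta\to0$, $Q(\phi)$ tends to $Z/2$ and the integral tends to $Z$. The right-hand side thus tends to $A$.

*3.* By (4) and the lower bound in part 2, every competitor satisfies

$$
K\ge W_\infty\ge K\exp\big(A/\mu^2-\beta-o(1)\big).
$$

This is impossible for small $K$ if $\beta<A/\mu^2$.

If $\beta>A/\mu^2$, use a staircase with $N-2$ switches to reach $(\rho,K)$ at cost $b_K+A/\mu^2+o(1)$. Spend the rest of the budget on a strict quarantine, which adds two switches. By Lemma II.2 this attains the lower bound on $W_\infty$ up to a factor $1+o(1)$. We conclude with (3) and (5). $\square$

## V. Controls without a second tightening

A control is **unimodal** if, for some $t_1\ge0$, it is nonincreasing on $[0,t_1)$ and nondecreasing on $[t_1,\infty)$. Such a control never tightens the restrictions after it has begun to relax them. A control of [3] that has both a boundary arc and a strict quarantine is not unimodal. We write $\Omega_U$ for the analogue of $\Omega^*$ among unimodal controls.

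**Lemma V.1.** *Assume $K\le D_{x_0}(\rho)$. For every $w\in(0,K]$ there is a safe unimodal control with $\sigma\ge1$, $W_\infty=w$ and $E\le\ln(4/e)$. For $w=K$ it has $E=0$.*

*Proof.* Choose $a\in[\rho,x_0]$ with $D_a(\rho)=K-w$, and consider the curve

$$
y=K\quad(x\ge a),\qquad y=K-D_a(x)\quad(\rho\le x\le a).
$$

The free orbit starts below this curve and meets it before $x=\rho$, because $W_0>K$. From the meeting point we follow the curve with $\sigma=1/\max\{x,a\}$, and we release at $(\rho,w)$. In other words, the reopening is frozen at the level $1/a$. This control is safe and unimodal, and $W_\infty=w$. If $w=K$, then $a=\rho$ and $E=0$.

Suppose $w<K$. The integrand of $E$ is nonnegative and vanishes where $y=K$. So $E$ is at most its integral over the whole arc $\rho\le x\le a$. On that arc $W$ runs from $w$ to $K+D(a)$, and $y$ runs from $w$ to $K$. Since $dW=dy+dD$, the terms $\ln(K/w)$ cancel and we are left with

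$$
E\le\int_0^{D(a)}\Big(\frac1y-\frac1K\Big)dD .
$$

On the arc, $W=w+(a-\rho)\xi$ and $D=\rho(e^\xi-1-\xi)$. Both $D$ and $D/\xi^2$ increase with $\xi>0$, so $W/\sqrt D$ decreases. At the end $x=a$ we have $W=K+D\ge2\sqrt{KD}$. Therefore $y\ge2\sqrt{KD}-D$ along the whole arc.

Moreover $D(a)\le K$, because $D_a(\rho)-D(a)=(a+\rho)\ln(a/\rho)-2(a-\rho)\ge0$. Hence

$$
E\le\int_0^K\Big(\frac1{2\sqrt{KD}-D}-\frac1K\Big)dD=2\ln2-1.\qquad\square
$$

Since $K<W_0$, the hypothesis of the lemma holds whenever $y_0\le(x_0+\rho)\ln(x_0/\rho)-2(x_0-\rho)$. This covers small initial prevalence, including the simulations of [3].

For the lower bounds, note that Lemma III.1 applies to a safe unimodal control on $[0,t_1]$. In the small-capacity limit it gives

$$
x(t_1)\to1.\tag{11}
$$

The whole approach to herd immunity therefore takes place during the reopening.

**Lemma V.2.** *In the small-capacity limit, safe unimodal controls with $W_\infty/K\to0$ satisfy $\liminf E\ge\ln(4/e)$.*

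*Proof.* By (11), $W(t_1)>2K$ for small $K$. From $t_1$ until the release, $W$ is strictly decreasing and $d\xi/dW=\sigma/(1-\rho\sigma)$ is nondecreasing in time. Thus $\xi$ is a concave function of $W$ on $[W_\infty,2K]$.

Let $z(v)$ be the value of $\xi\sqrt{\rho/(2K)}$ at $W=Kv$. At the release $D(x)\le W_\infty=o(K)$, so $z(W_\infty/K)\to0$. At $W=2K$ we have $D(x)\ge K$. There we also have $x>\rho$, since $W\le K$ once $x\le\rho$. So $z(2)\ge1-o(1)$.

By concavity, $\liminf z(v)\ge v/2$ for every $v\in(0,2]$. As $D\ge Kz^2$ when $z\ge0$, we get $\limsup y/K\le v-v^2/4$. Fatou's lemma gives

$$
\liminf E\ge\int_0^2\Big(\frac1{v-v^2/4}-\frac1{\min\{1,v\}}\Big)dv=2\ln2-1.\qquad\square
$$

Let $\alpha_*\approx1.1997$ be the positive root of $\alpha\tanh\alpha=1$, and put $\Lambda=\sqrt{\alpha_*^2-1}\approx0.6627$.

**Lemma V.3.** *In the small-capacity limit, let $0\le T-t_m=o(K^{-1/2})$. Every safe unimodal control meeting the deadline $T$ has $W_\infty\ge(\Lambda^2-o(1))K$, whatever its cost. This bound is attained at cost $b_K+\alpha_*^2+o(1)$.*

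*Proof.* Choose $a\ge x(T)$ with $D_a(x(T))=K-y(T)$. Both $D(x(T))$ and $D_a(x(T))$ are at most $K$, so $x(T)$ and $a$ are $\rho+O(\sqrt K)$. The quantities

$$
\alpha=\frac{a-\rho}{\sqrt{2aK}},\qquad p=\frac{a-x(T)}{\sqrt{2aK}}\ge0
$$

are therefore bounded. Expanding $W_\infty=K-D_a(x(T))+D(x(T))$ to second order gives

$$
W_\infty/K=1+\alpha^2-2\alpha p+o(1).\tag{12}
$$

We bound the elapsed time using $dt=-ds/(\gamma y)$. Since $d\xi/ds\le\sigma_f$, at each $s\ge x_b+K$ the value of $y$ is at most its value on the free orbit. For smaller $s$ we use $y\le K$. Reaching $s=a+K$ thus takes at least the time $t_m-(a-\rho)/(\gamma K)$.

By (11), $\xi$ is a concave function of $s$ on $[s(T),a+K]$. In the $(s,\xi)$ plane, the orbit with $\sigma=1/a$ from $(x,y)=(a,K)$ to $(x(T),y(T))$ is a straight segment. Our trajectory agrees with this segment at $s(T)$, and lies on or above it at $a+K$ because $y\le K$. By concavity it lies on or above the whole segment, so its value of $y$ is no larger. Using $D_a(x)\ge(a-x)^2/(2a)$ for $x\le a$, the remaining time is at least

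$$
\int_{x(T)}^a\frac{a\,dx}{\gamma x\,(K-D_a(x))}\ge\frac1\gamma\sqrt{\frac{2a}K}\,\operatorname{artanh}p.\tag{13}
$$

Adding the two times gives $0\le\operatorname{artanh}p\le\alpha+o(1)$. By (12),

$$
W_\infty/K\ge f(\alpha)-o(1),\qquad f(\alpha)=1+\alpha^2-2\alpha\tanh\alpha .
$$

Since $f'(\alpha)=2\tanh\alpha\,(\alpha\tanh\alpha-1)$, the minimum of $f$ is $f(\alpha_*)=\Lambda^2$.

To attain it, choose $a$ with $\alpha=\alpha_*$. Follow the boundary arc down to $x=a$, keep $\sigma=1/a$, and release at $t_m$. Apply the computation above with $t_m$ in place of $T$. As $p\le\tanh\alpha_*<1$, the two sides of (13) are asymptotically equal. Hence $p\to\tanh\alpha_*$ and $W_\infty/K\to\Lambda^2$. The cost is

$$
b_K-\frac{D(a)}K+\Big(1-\frac\rho a\Big)\frac{a-\rho}K=b_K+\alpha_*^2+o(1).\qquad\square
$$

**Theorem V.1.** *Let $b=b_K+\beta$ with $\beta\ge0$.*

1. *If there is no deadline and $K\le D_{x_0}(\rho)$, then $\Omega_U\le\dfrac2{\sqrt e}\,\Omega^*$.*
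2. *The constant is best possible. In the small-capacity limit without a deadline, if $\beta\to\infty$ and $Ke^\beta\to0$, then $\Omega_U/\Omega^*\to2/\sqrt e$.*
3. *Fix $\beta>\alpha_*^2$ and impose the deadline $T=t_m+\beta/(\gamma(1-\rho\sigma_s))$. In the small-capacity limit, $\Omega_U/\Omega^*\to\Lambda e^{\beta/2}$. In particular no constant bounds this ratio for all deadlines.*

*Proof.* *1.* By (4), every safe control within the budget has $W_\infty\ge Ke^{-\beta}$. Apply Lemma V.1 with $w=K\min\{1,(4/e)e^{-\beta}\}$. If $w=K$, the cost is $b_K$. Otherwise it is
$$b_K+\ln(K/w)+E\le b_K+\beta.$$
In both cases the budget is respected, and $W_\infty$ is within a factor $4/e$ of the optimum. Since $W_\infty/\Omega^2$ increases with $\Omega$, the overshoot is within a factor $\sqrt{4/e}$.

*2.* By part 1 we need only consider unimodal controls with $W_\infty\le(4/e)Ke^{-\beta}=o(K)$. For these, Lemma V.2 and (4) give $W_\infty\ge(4/e-o(1))Ke^{-\beta}$. We conclude with (3) and (5).

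*3.* Lemma V.3 and (3) give $\Omega_U\sim\Lambda\sqrt{2\rho K}$, and (5) applies to this deadline. $\square$

## VI. Summary and future work

We have examined the two features of the optimal strategy of [3] that are hardest to put into practice, for controls that respect the capacity at all times.

The continuous adjustment cannot be replaced by a bounded number of steps. As $K\to0$ in an almost fully susceptible population, feasibility alone requires about $(1-R_0^{-1/2})/\sqrt{2K}$ switches. Staying within a bounded amount of the minimal budget requires of order $1/K$ switches.

The second tightening matters much less when time is available. Without a deadline and for small initial prevalence, freezing the reopening at a suitable level matches the final size of any safe control. The extra cost is at most $\ln(4/e)\approx0.39$ infectious periods of complete lockdown. Under a tight deadline, the last lockdown can reduce the overshoot by an arbitrarily large factor.

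We have not determined the exact optimal control with $N$ switches for fixed $K$, or the analogue of Theorem IV.1 under a binding deadline. It also remains open whether the constant $2/\sqrt e$ persists for general generation times.

## VII. Supplement

*Proof of Theorem III.2.* Put $\bar g(r)=\int_r^\infty g$, so that $\int_0^\infty\bar g=1/\gamma$. Define

$$
s=g*x,\qquad y=s-x=\bar g*\iota .
$$

By (7), $(\ln x)'=\sigma s'$ for $t\ge0$, exactly as in (2). In particular $y+D_a(x)$ is constant while $\sigma=1/a$. Also $y\to0$ as $t\to\infty$, because $x$ converges.

**Lower bound.** For small $K$, the bound $H\le K$ holds at negative times as well. Fix $L$ with $\theta=\int_0^Lk>0$, and let $k_L=\theta^{-1}k\mathbf 1_{[0,L]}$. Then $k_L*\iota\le\gamma K/\theta$. Convolving with $\bar g$ gives $0\le k_L*y\le K/\theta$. Since $x$ is nonincreasing, we also get

$$
x(t-L)-x(t)\le(k_L*x)(t-L)-(k_L*x)(t+L)\le2L\gamma K/\theta.\tag{14}
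$$

Consider only times at which $x\ge\rho$, and set $\zeta=k_L*\ln x$. Jensen's inequality, Taylor's formula and (14) give

$$
0\le k_L*x-e^\zeta=O(K^2),\qquad e^\zeta=x+O(K).
$$

It follows that

$$
0\le k_L*s-e^\zeta\le K/\theta+O(K^2).\tag{15}
$$

Let $\sigma$ be constant on $[t_1,t_2]$. If $t_2-t_1\le L$, then $x$ drops by $O(K)$ on this interval. Otherwise $\zeta-\sigma\,k_L*s$ is constant on $[t_1+L,t_2]$. At a time when $k_L*s$ equals the mean of its end values on that interval, so does $\zeta$. As in Lemma III.1, (15) then gives

$$
\tfrac12\big(e^{\zeta(t_1+L)/2}-e^{\zeta(t_2)/2}\big)^2\le K/\theta+O(K^2).
$$

In both cases $\sqrt x$ drops by at most $\sqrt{2K/\theta}+O(K)$ on $[t_1,t_2]$. There are at most $N+1$ such intervals, so

$$
\liminf N\sqrt{2K}\ge\sqrt\theta\,(1-\sqrt\rho).
$$

Letting $L\to\infty$ gives $\theta\to1$ and proves the lower bound.

**Upper bound.** Fix $\varepsilon\in(0,1)$ and put $K'=(1-\varepsilon)K$. We have $0<y(0)=o(K)$. For small $K$ we can thus choose $a_0\in(\rho,x(0))$ with $D_{a_0}(x(0))=K'-y(0)$.

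Add nodes down to $a_n=\rho$ whose square roots are equally spaced, with spacing less than $\sqrt{2K'}$ and $n$ minimal. Apply $\sigma=1/a_0$ from $t=0$, and switch at the crossing points of (6), with $K'$ in place of $K$. This uses at most $(1-\sqrt\rho)/\sqrt{2K'}+2$ switches.

The pair $(x,y)$ follows the same curve as in the SIR model. By Lemma III.2, that curve is bounded away from $y=0$ on $[\rho,x(0)]$. Since $y\to0$, the trajectory reaches every crossing point and then $x=\rho$. For all $t\ge0$ we have $y+D_{1/\sigma}(x)=K'$, and hence

$$
y\le K',\qquad \sigma x=1+O(\sqrt K).
$$

Let $M=\sup\iota$, which is finite because $g$ is bounded. It suffices to show that $M\le\gamma K$ for small $K$, since then $H\le K$.

Suppose that $M>\gamma K$ along a sequence $K\to0$. Then $\iota-g*\iota=o(M)$ uniformly on $\mathbb R$, by (7) for $t\ge0$ and by the assumption on the history for $t<0$. Choose $t_K\ge0$ with $\iota(t_K)/M\to1$, and let $j_K=\iota(t_K+\cdot)/M$.

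The functions $g*j_K$ are bounded and equicontinuous, and $j_K-g*j_K\to0$ uniformly. A subsequence of $j_K$ therefore converges locally uniformly to a bounded continuous function $j$ with $j=g*j$ and $j(0)=1$. The Choquet–Deny theorem [6] states that, for a probability density $g$, every bounded continuous solution of $j=g*j$ on $\mathbb R$ is constant. So $j\equiv1$, and dominated convergence gives

$$
\frac{y(t_K)}M=\int_0^\infty\bar g(r)\,j_K(-r)\,dr\to\frac1\gamma .
$$

This contradicts $y(t_K)/M\le K'/(\gamma K)=(1-\varepsilon)/\gamma$. Letting $\varepsilon\to0$ completes the proof. $\square$

## References

[1] F. Avram, L. Freddi and D. Goreac. Optimal control of a SIR epidemic with ICU constraints and target objectives. *Appl. Math. Comput.* 418, 126816, 2022.

[2] R. Balderrama, J. Peressutti, J. P. Pinasco, F. Vazquez and C. Sánchez de la Vega. Optimal control for a SIR epidemic model with limited quarantine. *Sci. Rep.* 12, 12583, 2022.

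[3] R. Balderrama, M. I. Prieto, C. Sánchez de la Vega and F. Vazquez. Optimal control for a SIR model with limited hospitalised patients. arXiv:2406.06770, 2024.

[4] P.-A. Bliman, M. Duprez, Y. Privat and N. Vauchelet. Optimal immunity control and final size minimization by social distancing for the SIR epidemic model. *J. Optim. Theory Appl.* 189, 408–436, 2021.

[5] T. Britton and L. Leskelä. Optimal intervention strategies for minimizing total incidence during an epidemic. arXiv:2202.07780, 2022.

[6] G. Choquet and J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250, 799–801, 1960.

[7] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6, 695–750, 1996.

[8] L. Evain and J.-J. Loeb. Geometric approach for non pharmaceutical interventions in epidemiology. arXiv:2301.08698, 2023.

[9] H. W. Hethcote. The mathematics of infectious diseases. *SIAM Rev.* 42, 599–653, 2000.

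[10] A. Kasis, S. Timotheou, N. Monshizadeh and M. Polycarpou. Optimal intervention strategies to mitigate the COVID-19 pandemic effects. arXiv:2101.06282, 2021.

[11] W. O. Kermack and A. G. McKendrick. A contribution to the mathematical theory of epidemics. *Proc. R. Soc. Lond. A* 115, 700–721, 1927.

[12] D. I. Ketcheson. Optimal control of an SIR epidemic through finite-time non-pharmaceutical intervention. *J. Math. Biol.* 83, 7, 2021.

[13] D. E. McClure and R. A. Vitale. Polygonal approximation of plane convex bodies. *J. Math. Anal. Appl.* 51, 326–358, 1975.

[14] L. Miclo, D. Spiro and J. Weibull. Optimal epidemic suppression under an ICU constraint. arXiv:2005.01327, 2020.

[15] E. Molina and A. Rapaport. An optimal feedback control that minimizes the epidemic peak in the SIR model under a budget constraint. arXiv:2203.05800, 2022.

[16] M. Navascués, C. Budroni and Y. Guryanova. Disease control as an optimization problem. arXiv:2009.06576, 2020.

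[17] J. Sereno, A. Anderson, A. Ferramosca, E. A. Hernandez-Vargas and A. H. González. Minimizing the epidemic final size while containing the infected peak prevalence in SIR systems. *Automatica* 144, 110496, 2022.

[18] E. D. Sontag. An explicit formula for minimizing the infected peak in an SIR epidemic model when using a fixed number of complete lockdowns. *Int. J. Robust Nonlinear Control* 33, 4708–4731, 2023.
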